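# A direct proof of the eigenvalue bounds for spectral ordering with partial supervision

Claude

*Autonomous unpublished manuscript*

**Abstract** Spectral ordering arranges objects according to the second eigenvector of a normalized graph Laplacian. Mavroeidis and Bingham incorporate a prior ordering by taking a convex combination of this Laplacian and a rank-two matrix. Their main theorem bounds the three largest eigenvalues of the combination, and its proof uses four instances of Weyl's inequalities. We prove the full theorem by evaluating one quadratic form at three vectors. The only result assumed is that a real symmetric matrix has an orthonormal eigenbasis. The same three evaluations also give refined bounds that reflect how well the prior ordering agrees with the data.

**Keywords** Spectral ordering · Partial supervision · Laplacian · Eigengap · Rayleigh quotient

## 1 Introduction

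In this paper, we revisit the analysis of semi-supervised spectral ordering by Mavroeidis and Bingham [10]. Their method is intended for problems in which pairwise similarities come together with an uncertain prior ordering. An example is the seriation of fossil sites whose ages are roughly known. The method mixes a data Laplacian with a matrix that encodes the prior ordering, giving weight $c$ to the data.

The main theorem [10, Theorem 6.1] shows that the weight $c$ controls the three leading eigenvalues of the mixture. The original proof treats the data term as a perturbation of the supervision term and applies Weyl's theorem to each of these eigenvalues. We use instead the fact that the two terms share their leading eigenvector. On its orthogonal complement, supervision adds a single square to the quadratic form of the data, and the bounds can be read off from that square.

This approach has two benefits:

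- The proof takes a few lines and needs no perturbation, interlacing or min-max theorem.
- The same lines give refined bounds. One of them is obtained in [10] by a separate argument, based on Wilkinson's theorem on low-rank updates.

The main theorem is due to Mavroeidis and Bingham, and the devices we use are classical (see Sect. 5). Our contribution is the simplification.

## 2 Spectral ordering

Consider $n\ge 3$ objects with a symmetric similarity matrix $W$, whose entries $w_{ij}$ are non-negative and whose row sums $d_i$ are positive. Let $D=\operatorname{diag}(d_1,\dots,d_n)$ and let $e$ be the all-ones vector. Following the convention of [10], we define the normalized graph Laplacian and an associated unit vector by

$$L_{\text{data}}=D^{-1/2}WD^{-1/2},\qquad v_0=\frac{D^{1/2}e}{\|D^{1/2}e\|}.$$

Eigenvalues are listed with multiplicity as $\lambda_1\ge\dots\ge\lambda_n$. Spectral ordering sorts the objects by the entries of an eigenvector for $\lambda_2$.

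We need two standard properties of the Laplacian (see e.g. [11]):

$$L_{\text{data}}v_0=v_0,\qquad \lambda_1(L_{\text{data}})=1. \tag{1}$$

The first holds because $We=De$. The second then follows from

$$\|x\|^2-x^{\mathrm T}L_{\text{data}}x=\frac12\sum_{i,j}w_{ij}\left(\frac{x_i}{\sqrt{d_i}}-\frac{x_j}{\sqrt{d_j}}\right)^2\ge 0 .$$

## 3 Elements of linear algebra

By the spectral theorem, any unit eigenvector of a real symmetric matrix $A$ can be completed to an orthonormal eigenbasis. Suppose that a unit vector $x=\sum_i a_iu_i$ is a combination of orthonormal eigenvectors $u_i$ with eigenvalues $\mu_i$. Then

$$x^{\mathrm T}Ax=\sum_i a_i^2\mu_i,\qquad \sum_i a_i^2=1. \tag{2}$$

Hence $x^{\mathrm T}Ax$ lies between the smallest and the largest of the eigenvalues that occur in the sum.

## 4 Spectral ordering with partial supervision

We first recall the construction of [10] and then bound the eigenvalues of the resulting matrix.

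### 4.1 Semi-supervised framework

The input ordering is a vector $r$ whose entries are a permutation of $1,\dots,n$. It is centered and normalized as

$$v_1=\frac{r-\bar r e}{\|r-\bar r e\|},\qquad \bar r=\frac{\sum_i r(i)\sqrt{d_i}}{\sum_i\sqrt{d_i}} .$$

The norm is non-zero because $r$ is not constant, and the choice of $\bar r$ makes $v_1$ orthogonal to $v_0$. For $0\le c\le 1$, define

$$L_{\text{input}}=v_0v_0^{\mathrm T}+\tfrac12v_1v_1^{\mathrm T},\qquad L_{\text{semi}}=cL_{\text{data}}+(1-c)L_{\text{input}} .$$

### 4.2 Theoretical analysis

There are two statements:

- Theorem 4.1 is the main theorem of [10].
- Theorem 4.2 records the further information contained in our proof. It is not needed for Theorem 4.1.

**Theorem 4.1** (Mavroeidis and Bingham [10, Theorem 6.1]) *For every normalized graph Laplacian $L_{\text{data}}$ as in Sect. 2, every input ordering and every $c\in[0,1]$,*

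$$\lambda_1(L_{\text{semi}})=1,\qquad \frac{1-c}{2}+c\lambda_n(L_{\text{data}})\le\lambda_2(L_{\text{semi}})\le\frac{1+c}{2},\qquad \lambda_3(L_{\text{semi}})\le c .$$

*Proof* Both $L_{\text{data}}$ and $L_{\text{input}}$ fix $v_0$. Thus $L_{\text{semi}}$ has an orthonormal eigenbasis $v_0,u_2,\dots,u_n$, with eigenvalues $1$ and $\mu_2\ge\dots\ge\mu_n$. For every unit vector $x\perp v_0$,

$$x^{\mathrm T}L_{\text{semi}}x=c\,x^{\mathrm T}L_{\text{data}}x+\frac{1-c}{2}\,(v_1^{\mathrm T}x)^2, \tag{3}$$

where $\lambda_n(L_{\text{data}})\le x^{\mathrm T}L_{\text{data}}x\le 1$ and $(v_1^{\mathrm T}x)^2\le 1$. The plane spanned by $u_2$ and $u_3$ contains a unit vector $z\perp v_1$. Take $x=u_2,\ v_1,\ z$ in turn, using (2) on the left and (3) on the right:

$$
\begin{aligned}
\mu_2&=u_2^{\mathrm T}L_{\text{semi}}u_2\le c+\tfrac{1-c}{2}=\tfrac{1+c}{2},\\
\mu_2&\ge v_1^{\mathrm T}L_{\text{semi}}v_1\ge c\lambda_n(L_{\text{data}})+\tfrac{1-c}{2},\\
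\mu_3&\le z^{\mathrm T}L_{\text{semi}}z\le c .
\end{aligned}
\tag{4}
$$

The first line gives $\mu_2\le1$, so the three largest eigenvalues of $L_{\text{semi}}$ are $1,\mu_2,\mu_3$. □

The proof uses only the symmetry of $L_{\text{data}}$, the properties (1) and the orthonormality of $v_0,v_1$. Disconnected graphs, indefinite $W$, repeated eigenvalues and the endpoints $c=0,1$ therefore need no separate treatment. Signed similarities are also covered whenever (1) holds; the proof in [10] relies on (1) as well.

All three inequalities can be equalities at once. For $W=I$ we have $L_{\text{data}}=I$, and the eigenvalues of $L_{\text{semi}}$ are $1,\frac{1+c}{2},c,\dots,c$. For a given data set, however, the same three vectors may yield better bounds, as the next theorem shows.

**Theorem 4.2** *Under the assumptions of Theorem 4.1, put $\beta=\lambda_2(L_{\text{data}})$ and $\rho=v_1^{\mathrm T}L_{\text{data}}v_1$. Then $\lambda_n(L_{\text{data}})\le\rho\le\beta\le1$ and*

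$$\frac{1-c}{2}+c\rho\le\lambda_2(L_{\text{semi}})\le\frac{1-c}{2}+c\beta,\qquad \lambda_3(L_{\text{semi}})\le c\beta .$$

*Proof* By (1) and (2), every unit vector $x\perp v_0$ satisfies $\lambda_n(L_{\text{data}})\le x^{\mathrm T}L_{\text{data}}x\le\beta\le 1$. Taking $x=v_1$ gives the first claim. In the first and third lines of (4), bound $x^{\mathrm T}L_{\text{data}}x$ by $\beta$ instead of $1$. In the second line, keep its exact value $\rho$. □

The upper bound on $\lambda_2(L_{\text{semi}})$ is the one derived from Wilkinson's theorem in the proof of [10, Theorem 6.2].

To interpret Theorem 4.2, put $\delta=\beta-\rho\ge0$. This number measures the disagreement between the input ordering and the data: it vanishes exactly when $v_1$ is an eigenvector of $L_{\text{data}}$ with eigenvalue $\beta$. The two relevant eigengaps satisfy

$$\lambda_1(L_{\text{semi}})-\lambda_2(L_{\text{semi}})\ge\frac{1-c}{2},\qquad \lambda_2(L_{\text{semi}})-\lambda_3(L_{\text{semi}})\ge\frac{1-c}{2}-c\delta .$$

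The condition number $\kappa$ of the ordering problem is defined in [10] as the reciprocal of the smaller gap. Therefore

$$\kappa\le\frac{2}{1-c-2c\delta}\qquad\text{whenever } c<\frac{1}{1+2\delta}.$$

Replacing $\delta$ by its upper bound $1-\lambda_n(L_{\text{data}})$ recovers the last estimate of [10, Theorem 6.6], with the same range of $c$.

## 5 Related work

The closest work is the proof of Theorem 4.1 in [10], a paper preceded by the conference version [9]. That proof invokes Weyl's inequalities

$$\lambda_i(A)+\lambda_n(E)\le\lambda_i(A+E)\le\lambda_i(A)+\lambda_1(E)$$

for the symmetric matrices $A=(1-c)L_{\text{input}}$ and $E=cL_{\text{data}}$. It uses the upper inequality for $i=1,2,3$ and the lower one for $i=2$. It also notes that $L_{\text{semi}}v_0=v_0$, which is our starting point. Mavroeidis later used supervision to accelerate spectral clustering and related methods [7,8]. We know of no simpler proof of the theorem than the one given here, although our detailed comparison is with [10] only and not with the full texts of [7–9].

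Splitting off a known leading eigenvector is a familiar step in the analysis of PageRank. Haveliwala and Kamvar [4] bounded the second eigenvalue of the Google matrix, and Eldén [1] used such a splitting to give a short derivation of its whole spectrum. Mavroeidis and Bingham also remove the leading eigenvector when they discuss the power method [10, Sect. 4.2], but not in the proof of their main theorem.

The choice of $z$ is the simplest case of the classical subspace intersection argument that underlies the Courant–Fischer, Weyl and interlacing theorems [5,6]. Here it reduces to solving one homogeneous linear equation in two unknowns. The refined bounds of Theorem 4.2 can also be deduced from those theorems after restricting to the complement of $v_0$. Improving on Weyl's bound by evaluating the perturbation only on the relevant vectors is likewise a known idea; see Eldridge et al. [2].

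The general inequalities have other short proofs. Zheng et al. [12] derive Weyl's inequalities from inertia indices and the inclusion principle. Fisk [3] derives Cauchy's interlacing theorem from a characterization of interlacing polynomials. Reaching Theorem 4.1 by either route requires these auxiliary results, followed by an application to $L_{\text{semi}}$. The computation (4) needs none of them.

## 6 Discussion

We have shown that the main theorem of [10] follows from the single identity (3). The eigenvector $u_2$ gives the upper bound on the second eigenvalue, and thereby also identifies the first. The supervision vector $v_1$ gives the lower bound on the second eigenvalue. A vector on which the supervision term vanishes gives the bound on the third.

The proof also explains the effect of supervision on stability. Both eigengaps are at least $\frac{1-c}{2}-c\delta$, where $\delta$ measures the disagreement between the input ordering and the data. The smaller this disagreement, the less supervision is needed to guarantee that the second eigenvalue is simple.

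## References

1. Eldén L (2003) A note on the eigenvalues of the Google matrix. Report LiTH-MAT-R-04-01, Linköping University. arXiv:math/0401177
2. Eldridge J, Belkin M, Wang Y (2017) Unperturbed: spectral analysis beyond Davis-Kahan. arXiv:1706.06516
3. Fisk S (2005) A very short proof of Cauchy's interlace theorem for eigenvalues of Hermitian matrices. Am Math Mon 112:118. arXiv:math/0502408
4. Haveliwala T, Kamvar S (2003) The second eigenvalue of the Google matrix. Technical report, Stanford University
5. Horn RA, Johnson CR (2013) Matrix analysis, 2nd edn. Cambridge University Press, Cambridge
6. Ikebe Y, Inagaki T, Miyamoto S (1987) The monotonicity theorem, Cauchy's interlace theorem, and the Courant-Fischer theorem. Am Math Mon 94:352–354
7. Mavroeidis D (2010) Accelerating spectral clustering with partial supervision. Data Min Knowl Discov 21. doi:10.1007/s10618-010-0191-9
8. Mavroeidis D (2011) Mind the eigen-gap, or how to accelerate semi-supervised spectral learning algorithms. In: Proceedings of the international joint conference on artificial intelligence (IJCAI)
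9. Mavroeidis D, Bingham E (2008) Enhancing the stability of spectral ordering with sparsification and partial supervision: application to paleontological data. In: Proceedings of the IEEE international conference on data mining (ICDM)
10. Mavroeidis D, Bingham E (2010) Enhancing the stability and efficiency of spectral ordering with partial supervision and feature selection. Knowl Inf Syst 23:243–265
11. von Luxburg U (2007) A tutorial on spectral clustering. Stat Comput 17(4):395–416
12. Zheng S-N, Chen X, Liu LL, Wang Y (2019) Inertia indices and eigenvalue inequalities for Hermitian matrices. arXiv:1910.01966
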